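# Averaged Robust Satisficing Ensembles: Global Linear Convergence with Optimal Oracle Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The Robust Satisficing Ensemble (RSE) of Cetinkaya, Agirman and Tekin minimizes the fragility of a model combination under label shift by solving a sequence of reweighted quadratic programs (QPs). Its convergence theorem gives stationarity of limit points without a rate, and assumes that the iterates stay in a compact well-posed region. We replace the proximal term of RSE by an explicit averaging step and its local series for the fragility by one closed-form update. On every instance with optimal fragility $0<\kappa^\star<\infty$, the new method is within a factor $1+\varepsilon$ of the global optimum after $\lceil(2+7/\kappa^\star)\log(1+1/\varepsilon)\rceil$ QP solves. It has no tuning parameter, and the bound is independent of the number of models, the number of classes, the reference distribution and the conditioning of the problem. The analysis extends from the Brier score to all smooth exp-concave risks. We also prove a matching lower bound. For $\kappa^\star\le1/12$ and $\varepsilon\le 1/8$, every randomized method that reaches the model pool through reweighted QPs needs $\log(1/\varepsilon)/(400\kappa^\star)$ solves in the worst case.

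## 1 Introduction

Ensemble weights fitted to one class distribution can perform poorly on another. Robust satisficing [2] addresses this by fixing a target risk $\tau$ and minimizing the *fragility*, the largest excess over $\tau$ per unit of distribution shift. Cetinkaya, Agirman and Tekin [1] apply this principle to pre-trained predictors, using the Brier score and the Kullback–Leibler (KL) divergence. Their algorithm, RSE, alternates between an exponential tilt of the class distribution and a proximal QP over the weights. The cost of an iteration does not depend on the sample size.

Their analysis leaves the number of iterations open. The main theorem [1, Prop. 3.5 and App. I] gives descent, vanishing steps and stationarity of limit points. It assumes that the trajectory stays in a compact subset of the well-posed region, and that the proximal weight exceeds a threshold determined by that subset. It also treats the fragility as exact. The implementation uses a truncated Lagrange–Bürmann series, which converges only locally and adds an error term to the stationarity bound [1, Cor. 3.4 and Prop. 3.6].

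We introduce Averaged RSE (A-RSE), which keeps the objective, the tilt and the per-iteration cost of RSE. Our contributions are:

- **Global linear convergence without trajectory assumptions.** With exact roots, A-RSE satisfies
$$\kappa_\tau(\mathbf w_t)-\kappa^\star\le\frac{\kappa^\star}{(1+\kappa^\star/4)^t-1}\le\frac4t$$
on every Brier instance with $\kappa^\star<\infty$. It also reports an interval that contains $\kappa^\star$ (Theorem 3.7). RSE with a fixed proximal weight can need $\Omega(1/\varepsilon)$ iterations even when $\kappa^\star=1$ (Proposition 4.4).
- **No error floor from the fragility root.** We give a closed-form update that converges doubly exponentially on the whole well-posed region and never underestimates the fragility (Proposition 3.5). One update per iteration preserves linear convergence to the exact optimum.
- **A matching lower bound.** For $\kappa^\star\le 1/12$, the dimension-free number of reweighted QPs needed to minimize fragility is $\Theta(\log(1/\varepsilon)/\kappa^\star)$ (Corollary 4.3). Momentum, proximal terms and randomization cannot improve this order.

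### 1.1 Related Works

**Table 1.** Guarantees for minimizing KL fragility to accuracy $\varepsilon$.

| Method | Subproblem | Guarantee | Number of subproblems |
|---|---|---|---|
| KL-RS [3] | full exponential objective | global optimum, given exact inner solves | $O(\log(1/\varepsilon))$ bisection steps |
| RSE [1] | reweighted QP | stationarity, under a trajectory assumption | no bound |
| **A-RSE** | reweighted QP | global optimum | $O((1+1/\kappa^\star)\log(1/\varepsilon))$ |
| **Lower bound** | reweighted QP | for $\kappa^\star\le1/12$ | $\Omega(\log(1/\varepsilon)/\kappa^\star)$ |

KL fragility is the Aumann–Serrano riskiness [4] of the slack between target and risk. Cui, Wu and Zhu [5] expand that index in a series of moments. Convexity of fragility is known [2], and it already implies that the stationary points in [1] are global minimizers. It supplies no rate. Yan, Zhou and Guo [3] bisect on the fragility and solve a non-quadratic problem at every step. Our root update applies the logarithmically damped Newton step of generalized self-concordance [6, 7] to a difference quotient of the moment generating function.

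Our upper bound uses the *central condition* from the theory of fast learning rates [8]. Mixability is known to bound the curvature of the Bayes risk relative to entropy [9]. For a fixed KL penalty, averaging best responses is dual to mirror descent [10], which converges linearly under relative smoothness and relative strong convexity [11, 12]. In our problem the penalty is itself the unknown. We bound the fragility of the primal iterate directly, with no factor for the initial distance or the dimension.

Related methods for minimax and $\ell^p$ least squares have iteration bounds that depend on the dimension or on a regularization range [13–15]. Lezane, Langer and Koolen [16] obtain an $O(1/t^2)$ rate for a fixed dual regularizer from the Jacobian of the group risks.

Klein and Young [17] prove lower bounds for best-response methods on linear problems. Dragomir et al. [18] rule out acceleration under general relative smoothness. Aguirre and Ostrovskii [19] do so for smoothness relative to entropy, which is the closest lower bound we know. These results concern rates polynomial in $1/\varepsilon$. Ours determines the linear rate up to a constant, on Brier ensembles with a prescribed optimal fragility. Its last step is a progress argument in the style of probabilistic zero-chains [20].

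## 2 Problem Formulation

We use the setting of [1]. There are $K$ classes and $M$ models with outputs $\mathbf p_m(x)\in\Delta_K$, where $\Delta_d$ is the probability simplex in $\mathbb R^d$. Let $\mathbf P(x)$ be the matrix with these columns. Weights $\mathbf w\in\Delta_M$ give the prediction $\mathbf P(x)\mathbf w$. For a loss $L$ and a label distribution $\mathbf q\in\Delta_K$, set
$$r_j(\mathbf w):=\mathbb E\big[L(y_j,\mathbf P(X)\mathbf w)\mid Y=y_j\big],\qquad R(\mathbf w,\mathbf q):=\sum_jq_jr_j(\mathbf w).$$
Fix a target $\tau>0$ and a reference distribution $\mathbf q_{\rm ref}=(\pi_1,\dots,\pi_K)$ with full support. Write $\mathrm{KL}(\mathbf q):=D_{\rm KL}(\mathbf q\|\mathbf q_{\rm ref})$. All logarithms are natural.

**Definition 2.1 (Fragility [1, 2]).** The fragility $\kappa_\tau(\mathbf w)$ is the least $\kappa\ge0$ with $R(\mathbf w,\mathbf q)\le\tau+\kappa\,\mathrm{KL}(\mathbf q)$ for all $\mathbf q\in\Delta_K$, and is $+\infty$ if no such $\kappa$ exists. We write $S_\tau(\mathbf w):=1/\kappa_\tau(\mathbf w)\in[0,\infty]$.

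For $0\le S<\infty$, define
$$G(S;\mathbf w):=\sum_j\pi_je^{S(r_j(\mathbf w)-\tau)},\qquad q_j(S,\mathbf w):=\frac{\pi_je^{S(r_j(\mathbf w)-\tau)}}{G(S;\mathbf w)}.$$
For $S>0$, the Gibbs variational formula [1, Lemma 3.1] says that $R(\mathbf w,\mathbf q)-\mathrm{KL}(\mathbf q)/S$ is maximized at $\mathbf q(S,\mathbf w)$, with value $\tau+S^{-1}\log G(S;\mathbf w)$. Hence
$$G(S;\mathbf w)\le1\iff S\le S_\tau(\mathbf w).\tag{1}$$

For continuous risks the sublevel sets of $\kappa_\tau$ are closed, so $\kappa^\star:=\min_{\Delta_M}\kappa_\tau$ is attained. We assume throughout that $\kappa^\star<\infty$, since otherwise there is nothing to optimize. This holds whenever the well-posed region of [1],
$$\mathcal W_\tau:=\{\mathbf w\in\Delta_M:\ R(\mathbf w,\mathbf q_{\rm ref})<\tau<\max_jr_j(\mathbf w)\},$$
is nonempty.

## 3 The Averaged RSE Algorithm

### 3.1 Exp-Concave Risks and the Central Condition

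**Assumption 3.1.** Each $r_j$ is differentiable near $\Delta_M$. For some $\alpha,B>0$, each $e^{-\alpha r_j}$ is concave on $\Delta_M$, and $|r_j-\tau|\le B$ there.

This assumption is in force for the rest of the section. It implies that each $r_j$ is convex. Under the Brier score $L(y_j,\mathbf p)=\|\mathbf e_j-\mathbf p\|_2^2$, the risk $r_j$ is quadratic with Hessian $2\mathbf A_j$, where $\mathbf A_j:=\mathbb E[\mathbf P(X)^\top\mathbf P(X)\mid Y=y_j]$. Brier risks lie in $[0,2]$, so only $\tau<2$ is of interest.

**Lemma 3.2 (Admissible losses).** Every Brier instance with $\tau<2$ satisfies Assumption 3.1 with $\alpha=1/4$ and $B=2$. The log loss satisfies it with $\alpha=1$ and some finite $B$ if the probabilities assigned to true labels are bounded away from zero.

**Lemma 3.3 (Central condition, cf. [8]).** If $\mathbf v$ minimizes $R(\cdot,\mathbf q)$ over $\Delta_M$, then
$$\sum_jq_je^{\alpha(r_j(\mathbf v)-r_j(\mathbf u))}\le1\qquad\text{for all }\mathbf u\in\Delta_M.$$

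Both facts are standard. Appendix A contains the short proofs.

### 3.2 A Global Update for the Fragility Root

RSE evaluates $S_\tau(\mathbf w)$ by a power series in $\tau-\tau_0$, where $\tau_0:=R(\mathbf w,\mathbf q_{\rm ref})$. That series cannot cover all of $\mathcal W_\tau$.

**Proposition 3.4 (Divergence of the local series).** For $\mathbf w\in\mathcal W_\tau$, the Lagrange–Bürmann series of [1, Prop. 3.3] has radius of convergence at most $\tau_0-\min_jr_j(\mathbf w)$.

For example, let $\mathbf q_{\rm ref}$ be uniform, and let one class be harder than $K-1$ equally hard others. Then the series converges on at most a fraction $1/(K-1)$ of the admissible interval for $\tau$.

We use the following map instead. Put $h(S):=(G(S;\mathbf w)-1)/S$, extended smoothly to $S=0$, and define
$$\mathcal T_{\mathbf w}(S):=S+\frac1B\log\Big(1-B\,\frac{h(S)}{h'(S)}\Big).\tag{2}$$
Given the class risks, an evaluation costs $O(K)$. We write $\mathcal T^N_{\mathbf w}$ for the $N$-fold composition.

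**Proposition 3.5 (One-sided global approximation).** Suppose $0<S_\tau(\mathbf w)<\infty$ and $0\le S\le\bar S\le S_\tau(\mathbf w)$. Then, for all $N\ge1$,
$$S\le\mathcal T^N_{\mathbf w}(S)\le S_\tau(\mathbf w),\qquad \bar S-\mathcal T_{\mathbf w}^N(S)\le\big(1-e^{-B(\bar S-S)}\big)^{2^N-1}(\bar S-S).$$

Taking $S=0$ and $\bar S=S_\tau(\mathbf w)$ gives relative error at most $(1-e^{-B/\kappa_\tau(\mathbf w)})^{2^N-1}$ for every $\mathbf w\in\mathcal W_\tau$. Both propositions are proved in Appendix B.

### 3.3 The Algorithm and Its Convergence

A-RSE solves the tilted problem without a proximal term and then moves part of the way to the solution. The current inverse fragility determines the step.

> **Algorithm 1: Averaged RSE**
>
> **Input:** $\mathbf q_{\rm ref}$, $\tau$, the risks $r_j$, the loss constants $\alpha,B$, and $N\in\{1,2,\dots,\infty\}$ (default $N=1$).
>
> Set $S_0=0$ and take any $\mathbf w_0\in\Delta_M$. For $t=0,1,\dots$:
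>
> 1. $\mathbf q_t\gets\mathbf q(S_t,\mathbf w_t)$.
> 2. $\mathbf v_t\gets$ any minimizer of $R(\cdot,\mathbf q_t)$ over $\Delta_M$.
> 3. $\mathbf w_{t+1}\gets(S_t\mathbf w_t+\alpha\mathbf v_t)/(S_t+\alpha)$.
> 4. If $\max_jr_j(\mathbf w_{t+1})\le\tau$, return $\mathbf w_{t+1}$, whose fragility is zero.
> 5. $S_{t+1}\gets\mathcal T^N_{\mathbf w_{t+1}}(S_t)$. For $N=\infty$, use the exact root $S_\tau(\mathbf w_{t+1})$.

The choice of $\mathbf w_0$ has no effect, since $\mathbf w_1$ minimizes the reference risk. For the Brier score, an iteration takes $O(M^2K+NK)$ operations on the cached moments and one convex QP over $\Delta_M$.

**Lemma 3.6 (Progress in one step).** Let $0\le S\le S_\tau(\mathbf w)$ be finite, and let $\mathbf v$ minimize $R(\cdot,\mathbf q(S,\mathbf w))$ over $\Delta_M$. Then
$$S_\tau\Big(\frac{S\mathbf w+\alpha\mathbf v}{S+\alpha}\Big)\ge\frac{S+\alpha}{1+\alpha\kappa^\star}.$$

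**Theorem 3.7 (Global linear convergence and an optimality certificate).** Set $\eta:=(1-e^{-\alpha B})^{2^N-1}$, with $\eta=0$ for $N=\infty$, and set
$$a:=\frac{(1-\eta)\alpha}{1+\eta\alpha\kappa^\star}.$$
As long as Algorithm 1 has not returned weights of zero fragility, the following hold.

1. The sequence $S_t$ is nondecreasing, and for every $t\ge1$,
$$\kappa_\tau(\mathbf w_t)\le\frac1{S_t}\le\kappa^\star+\frac{\kappa^\star}{(1+a\kappa^\star)^t-1}\le\kappa^\star+\frac1{at}.\tag{3}$$
When $\kappa^\star=0$, the quotient $\kappa^\star/((1+a\kappa^\star)^t-1)$ is read as $1/(at)$.
2. The computable quantity $\zeta_t:=(S_{t+1}-S_t)/((1-\eta)\alpha)$ satisfies, for $t\ge1$,
$$\frac{1-\zeta_t}{S_t+\alpha\zeta_t}\le\kappa^\star\le\frac1{S_t}.$$
If $\kappa^\star>0$, then $\zeta_t\le(1+a\kappa^\star)^{-t}/((1-\eta)\alpha\kappa^\star)$.
3. Every limit point of $(\mathbf w_t)$ is a global minimizer of $\kappa_\tau$. Suppose also that the loss is the Brier score, that $\kappa^\star>0$, and that step 2 selects the minimizer of least Euclidean norm. Then $\mathbf w_t$ converges to the least-norm global minimizer.

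**Proof sketch.** The central condition bounds one exponential moment involving an optimal $\mathbf w^\star$, and (1) bounds a second. Hölder's inequality combines them so that $\mathbf w^\star$ cancels, which gives Lemma 3.6. Proposition 3.5 shows that step 5 realizes a fraction $1-\eta$ of this gain, so $1-\kappa^\star S_t$ contracts. Appendix C gives the full proof.

**Corollary 3.8 (Brier score).** For the Brier score with $N=1$ and $\kappa^\star>0$, we have $\kappa_\tau(\mathbf w_t)\le(1+\varepsilon)\kappa^\star$ for all
$$t\ge\Big(2+\frac7{\kappa^\star}\Big)\log\Big(1+\frac1\varepsilon\Big).$$

With exact roots, $a=\alpha$ and $B$ plays no role. The additive error is then at most $4/t$ for the Brier score and $1/t$ for the log loss.

## 4 Lower Bounds

### 4.1 Optimality Among Reweighting Methods

In Euclidean optimization, acceleration replaces a condition number by its square root. We show that no such gain is available for $1/\kappa^\star$ in the following class.

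**Definition 4.1 (Reweighting method).** The method knows $K$, $\mathbf q_{\rm ref}$ and $\tau$. In each call it submits $\mathbf q\in\Delta_K$ and $\rho\ge0$. If $\rho>0$, it also submits a center $\mathbf z\in\Delta_M$ supported on models it has seen. A *$\delta$-accurate solver* returns $\mathbf v\in\Delta_M$ minimizing
$$J(\mathbf v):=R(\mathbf v,\mathbf q)+\tfrac\rho2\|\mathbf v-\mathbf z\|_2^2,$$
exactly if $\rho=0$ and to within $\delta$ in value if $\rho>0$. The method then sees all predictions of every model in the support of $\mathbf v$. It may use randomness and unlimited computation between calls. Its output must be supported on models it has seen.

The class contains A-RSE, which uses only $\rho=0$. It contains RSE started from a reference-risk minimizer, with any schedule of proximal weights. It also contains accelerated and cutting-plane methods in $\mathbf q$, and fully corrective boosting.

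**Theorem 4.2 (Lower bound).** Let $k\ge8$ be an integer, $0<\kappa\le2/(k\log 2k)$, $0<\varepsilon\le1/8$ and $\delta>0$. Put
$$D:=\Big\lfloor\frac2{\kappa k\log2k}\Big\rfloor,\qquad n:=\Big\lfloor\frac{\log(1/\varepsilon)}{\log(1+56/k)}\Big\rfloor.$$
There are a distribution over Brier instances and a $\delta$-accurate solver with the following properties. The instances share $K=n(2k)^D$, $\mathbf q_{\rm ref}$ and $\tau$, and all have $\kappa^\star=\kappa$. Every reweighting method making at most $nD/4$ calls achieves $\kappa_\tau(\mathbf w)\le(1+\varepsilon)\kappa^\star$ with probability less than $1/2$.

**Proof sketch.** The classes are the leaves of $n$ trees of depth $D$, whose reference masses decrease geometrically. Each tree contains a hidden path. The models are ordered along these paths, and an accurate ensemble must use the last model. A model blocks all later ones unless the query puts substantial mass on the next hidden branch. Each call therefore advances by at most two positions in expectation. Appendix D gives the full proof.

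**Corollary 4.3 (Optimal complexity).** Let $0<\kappa\le1/12$ and $0<\varepsilon\le1/8$. Consider the worst-case number of calls that the best reweighting method needs on Brier instances with $\kappa^\star=\kappa$, to reach relative error $\varepsilon$ with probability at least $1/2$. This number lies between
$$\frac{\log(1/\varepsilon)}{400\,\kappa}\qquad\text{and}\qquad\Big\lceil\Big(2+\frac7\kappa\Big)\log\Big(1+\frac1\varepsilon\Big)\Big\rceil.$$

*Proof.* Take $k=8$ and use $\lfloor x\rfloor\ge x/2$ for $x\ge1$. Then $nD/4\ge\log(1/\varepsilon)/(64\kappa\log8\log16)$, and $64\log8\log16<400$. The upper bound is Corollary 3.8. ∎

For $k=8$, the number of classes is exponential in $1/\kappa$. The largest admissible $k$ instead gives $D=1$ and $K=O(\kappa^{-2}\log(1/\varepsilon))$. The lower bound is then $\Omega\big(\log(1/\varepsilon)/(\kappa\log(1/\kappa))\big)$, so polynomially many classes lose at most one logarithm.

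### 4.2 Separation from Proximal RSE

Theorem 3.7 cannot be obtained by a sharper analysis of RSE with a fixed proximal weight.

**Proposition 4.4.** For every $\rho>0$ and $0<\varepsilon\le1/40$, there is a Brier instance with $K=M=2$, $\kappa^\star=1$ and $\mathcal W_\tau=\Delta_2$ on which RSE with proximal weight $\rho$, started from uniform weights, needs at least $\rho/(8\varepsilon)$ iterations to reach $\kappa_\tau(\mathbf w_t)\le1+\varepsilon$.

The instance consists of two nearly identical models. The proof is in Appendix E.

## 5 Conclusion, Limitations, and Future Work

Averaging tilted best responses minimizes KL fragility globally, at a rate determined only by the loss and by $\kappa^\star$. For $\kappa^\star\le1/12$, this rate is optimal among reweighting methods up to a universal constant.

We have not proved a matching lower bound for larger $\kappa^\star$, or for a fixed number of classes. The lower bound also does not cover methods that inspect all moment matrices directly. Interior-point methods are of this kind, and their iteration bounds depend on the dimension instead. Finally, our results concern the optimization problem. We have not evaluated their effect on test accuracy.

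## Appendix A: Exp-Concavity and the Central Condition

**Proof of Lemma 3.2.** For twice differentiable $r_j$, it suffices to check
$$\alpha\langle\nabla r_j,\mathbf d\rangle^2\le\mathbf d^\top\nabla^2r_j\,\mathbf d\qquad\text{for all }\mathbf d.$$
Expectations below are conditional on $Y=y_j$. For the Brier score, Cauchy–Schwarz and $r_j\le2$ give
$$\langle\nabla r_j(\mathbf w),\mathbf d\rangle^2=4\big(\mathbb E\langle\mathbf P\mathbf w-\mathbf e_j,\mathbf P\mathbf d\rangle\big)^2\le4r_j(\mathbf w)\,\mathbb E\|\mathbf P\mathbf d\|_2^2\le4\,\mathbf d^\top(2\mathbf A_j)\mathbf d.$$
Also $|r_j-\tau|\le2$, since both numbers lie in $[0,2]$.

For the log loss, put $U:=(\mathbf P\mathbf d)_j/(\mathbf P\mathbf w)_j$. The first and second directional derivatives are $-\mathbb EU$ and $\mathbb EU^2$, and $(\mathbb EU)^2\le\mathbb EU^2$. ∎

**Proof of Lemma 3.3.** The tangent inequality at $\mathbf v$ for the concave function $e^{-\alpha r_j}$ reads
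$$e^{\alpha(r_j(\mathbf v)-r_j(\mathbf u))}\le1-\alpha\langle\nabla r_j(\mathbf v),\mathbf u-\mathbf v\rangle.$$
Average this over $\mathbf q$, and use the optimality condition $\langle\nabla R(\mathbf v,\mathbf q),\mathbf u-\mathbf v\rangle\ge0$. ∎

## Appendix B: Solving for the Fragility Root

### B.1 Proof of Proposition 3.4

The series is the Taylor series at $\tau_0$ of the inverse of
$$f(S):=S^{-1}\log\sum_j\pi_je^{Sr_j(\mathbf w)},\qquad f(0):=\tau_0.$$
On $\mathcal W_\tau$ the class risks are not all equal. The logarithm above then has positive second derivative and vanishes at $0$, so $f$ is real analytic on $\mathbb R$ with $f'>0$. Moreover, $f(S)\to r_{\min}:=\min_jr_j(\mathbf w)$ as $S\to-\infty$.

Thus $f^{-1}$ is real analytic on $(r_{\min},\tau_0]$ and is unbounded near $r_{\min}$. If the radius exceeded $\tau_0-r_{\min}$, the sum of the series would equal $f^{-1}$ on this interval, by the identity theorem. It would also be bounded there, a contradiction. ∎

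### B.2 Proof of Proposition 3.5

Write $\ell_j:=r_j(\mathbf w)-\tau$ and $\mathcal T:=\mathcal T_{\mathbf w}$. For $i=0,1,2$,
$$h^{(i)}(S)=\sum_j\pi_j\ell_j^{\,i+1}\int_0^1s^ie^{sS\ell_j}\,ds.$$
Since $S_\tau(\mathbf w)<\infty$, some $\ell_j$ is positive. Hence $h'>0$ and $|h''|\le Bh'$. By (1), for $S\ge0$ we have $h(S)\le0$ exactly when $S\le S_\tau(\mathbf w)$. The case $S=0$ follows by continuity, because $S_\tau(\mathbf w)>0$.

Fix $S\in[0,S_\tau(\mathbf w)]$ and put $\nu:=-Bh(S)/h'(S)\ge0$. Then $e^{B(\mathcal T(S)-S)}=1+\nu$, so $\mathcal T(S)\ge S$. For $x\ge0$, we have $e^{-Bx}\le h'(S+x)/h'(S)\le e^{Bx}$. Integration gives
$$1-e^{-Bx}-\nu\le\frac{B\,h(S+x)}{h'(S)}\le e^{Bx}-1-\nu.\tag{4}$$
At $x=\mathcal T(S)-S$, the right side is zero. Therefore $\mathcal T(S)\le S_\tau(\mathbf w)$, and the first claim follows by induction.

At $x=\bar S-S$, the left inequality in (4) and $h(\bar S)\le0$ give $\nu\ge y$, where $y:=1-e^{-B(\bar S-S)}$. Thus
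$$1-e^{-B(\bar S-\mathcal T(S))}=1-(1-y)(1+\nu)\le y^2.\tag{5}$$
If $\mathcal T^N(S)\ge\bar S$, the second claim is immediate. Otherwise all earlier iterates are below $\bar S$, and (5) applies $N$ times. The function $\varphi(u):=-\log(1-u)$ is increasing and convex with $\varphi(0)=0$. Hence
$$B(\bar S-\mathcal T^N(S))\le\varphi(y^{2^N})\le y^{2^N-1}\varphi(y)=y^{2^N-1}B(\bar S-S).\qquad∎$$

## Appendix C: Convergence of Averaged RSE

### C.1 Proof of Lemma 3.6

Let $\mathbf w^\star$ minimize $\kappa_\tau$. Write $\ell_j:=r_j-\tau$, and set
$$\mathbf w^+:=\frac{S\mathbf w+\alpha\mathbf v}{S+\alpha},\qquad\theta_j:=S\ell_j(\mathbf w)+\alpha\ell_j(\mathbf v),\qquad\lambda:=\frac1{1+\alpha\kappa^\star}.$$
Apply Lemma 3.3 with $\mathbf q=\mathbf q(S,\mathbf w)$ and $\mathbf u=\mathbf w^\star$, and multiply by $G(S;\mathbf w)$. By (1),
$$\sum_j\pi_je^{\theta_j-\alpha\ell_j(\mathbf w^\star)}\le G(S;\mathbf w)\le1.\tag{6}$$

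We claim that $\sum_j\pi_je^{\lambda\theta_j}\le1$. If $\kappa^\star=0$, then $\lambda=1$ and every $\ell_j(\mathbf w^\star)\le0$, so the claim follows from (6). If $\kappa^\star>0$, then $(1-\lambda)/\kappa^\star=\lambda\alpha$, and therefore
$$\lambda\theta_j=\lambda\big(\theta_j-\alpha\ell_j(\mathbf w^\star)\big)+(1-\lambda)\,\ell_j(\mathbf w^\star)/\kappa^\star.$$
Hölder's inequality, (6) and (1) now give
$$\sum_j\pi_je^{\lambda\theta_j}\le\Big(\sum_j\pi_je^{\theta_j-\alpha\ell_j(\mathbf w^\star)}\Big)^{\lambda}\,G(1/\kappa^\star;\mathbf w^\star)^{1-\lambda}\le1.$$

By convexity, $(S+\alpha)\ell_j(\mathbf w^+)\le\theta_j$. Hence $G(\lambda(S+\alpha);\mathbf w^+)\le1$, and (1) finishes the proof. ∎

### C.2 Rate and certificate: parts 1 and 2 of Theorem 3.7

We prove by induction that $S_t$ is finite and $S_t\le S_\tau(\mathbf w_t)$. This holds at $t=0$. Suppose it holds at $t$, so that $\kappa^\star S_t\le1$. Put $\bar S_t:=(S_t+\alpha)/(1+\alpha\kappa^\star)>0$. Then
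$$\bar S_t-S_t=\frac{\alpha(1-\kappa^\star S_t)}{1+\alpha\kappa^\star}\in[0,\alpha].$$
Lemma 3.6 gives $\bar S_t\le S_\tau(\mathbf w_{t+1})$. If step 4 does not return, then $S_\tau(\mathbf w_{t+1})<\infty$. Proposition 3.5 yields $S_{t+1}\le S_\tau(\mathbf w_{t+1})$ and $\bar S_t-S_{t+1}\le\eta(\bar S_t-S_t)$. Both statements also hold for $N=\infty$. This completes the induction and shows
$$S_{t+1}-S_t\ge\frac{(1-\eta)\alpha\,(1-\kappa^\star S_t)}{1+\alpha\kappa^\star}\ge0.\tag{7}$$

If $\kappa^\star=0$, then (7) gives $S_t\ge at$, which is (3). If $\kappa^\star>0$, it gives
$$1-\kappa^\star S_{t+1}\le\frac{1+\eta\alpha\kappa^\star}{1+\alpha\kappa^\star}(1-\kappa^\star S_t)=\frac{1-\kappa^\star S_t}{1+a\kappa^\star}.$$
Hence $1-\kappa^\star S_t\le(1+a\kappa^\star)^{-t}$. Rearranging proves the second inequality of (3), and Bernoulli's inequality proves the third.

Inequality (7) also says that $\zeta_t(1+\alpha\kappa^\star)\ge1-\kappa^\star S_t$, which is the lower bound in part 2. The bound on $\zeta_t$ follows from $S_{t+1}-S_t\le(1-\kappa^\star S_t)/\kappa^\star$. ∎

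### C.3 Convergence of the weights: part 3 of Theorem 3.7

By (3) and closedness of the sublevel sets, every limit point of $(\mathbf w_t)$ minimizes $\kappa_\tau$.

For the remaining claim, put $S^\star:=1/\kappa^\star$ and $\mathbf A:=\sum_j\mathbf A_j$. Define the fibers $\mathcal F(\mathbf y):=\{\mathbf w\in\Delta_M:\mathbf A\mathbf w=\mathbf y\}$. If $\mathbf A\mathbf d=0$, then $\mathbf P(X)\mathbf d=0$ almost surely in each class, so all risks are constant along $\mathbf d$. If $\mathbf A\mathbf d\ne0$, some $r_j$ is strictly convex along $\mathbf d$. Thus the minimizers of $G(S^\star;\cdot)$ over $\Delta_M$ form a single fiber. The same holds for $R(\cdot,\mathbf q)$ whenever $\mathbf q$ has full support.

The minimum of $G(S^\star;\cdot)$ is $1$. It is at most $1$ by (1), and a value below $1$ would persist for some $S>S^\star$, contradicting the definition of $\kappa^\star$. By (1), the minimizers of $\kappa_\tau$ therefore form one fiber $\mathcal F(\mathbf y^\star)$. Let $\mathbf w^\circ$ be its least-norm point.

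Since $S_t\to S^\star$ and all limit points of $(\mathbf w_t)$ have the same risks, $\mathbf q_t\to\mathbf q^\star:=\mathbf q(S^\star,\mathbf w^\circ)$. The identity $\nabla_{\mathbf w}G(S^\star;\mathbf w^\circ)=S^\star\nabla_{\mathbf w}R(\mathbf w^\circ,\mathbf q^\star)$ shows that $\mathbf w^\circ$ minimizes $R(\cdot,\mathbf q^\star)$. The minimizer set of this function is thus $\mathcal F(\mathbf y^\star)$. Every limit point of $(\mathbf v_t)$ belongs to it, so $\mathbf A\mathbf v_t\to\mathbf y^\star$.

Hoffman's bound [21] provides a constant $C$ with $\operatorname{dist}(\mathbf w,\mathcal F(\mathbf y))\le C\|\mathbf A\mathbf w-\mathbf y\|_2$ for all $\mathbf w\in\Delta_M$ and all nonempty fibers. Every point of $\mathcal F(\mathbf A\mathbf v_t)$ solves step 2. The least-norm rule therefore gives
$$\|\mathbf v_t\|_2\le\|\mathbf w^\circ\|_2+C\|\mathbf y^\star-\mathbf A\mathbf v_t\|_2,$$
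and hence $\mathbf v_t\to\mathbf w^\circ$. Finally,
$$\|\mathbf w_{t+1}-\mathbf w^\circ\|_2\le\frac{S^\star}{S^\star+\alpha}\|\mathbf w_t-\mathbf w^\circ\|_2+\|\mathbf v_t-\mathbf w^\circ\|_2,$$
so $\mathbf w_t\to\mathbf w^\circ$. ∎

### C.4 Proof of Corollary 3.8

Here $\eta=1-e^{-1/2}<2/5$, so $a\ge3/(20+2\kappa^\star)$. By (3), it suffices to take $t\ge\log(1+1/\varepsilon)/\log(1+a\kappa^\star)$. The inequality $\log(1+x)\ge x/(1+x)$ gives
$$\frac1{\log(1+a\kappa^\star)}\le1+\frac1{a\kappa^\star}\le\frac53+\frac{20}{3\kappa^\star}\le2+\frac7{\kappa^\star}.\qquad∎$$

## Appendix D: Proof of Theorem 4.2

### D.1 Two preliminary facts

Any array $u_{ij}\in[0,1]$, indexed by models $i$ and $K\ge2$ classes $j$, defines a Brier instance. Take one input per class. On the input of class $j$, let model $i$ predict $(1-u_{ij})\mathbf e_j+u_{ij}\mathbf e_{j+1}$, with class indices modulo $K$. Then
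$$r_j(\mathbf w)=2u_j(\mathbf w)^2,\qquad u_j(\mathbf w):=\sum_iw_iu_{ij}.\tag{8}$$

Next, suppose that $G(1/\kappa;\mathbf w^\star)=1$ and that the class risks of $\mathbf w^\star$ are not all equal. Put $\mathbf q^\star:=\mathbf q(1/\kappa,\mathbf w^\star)$. Then $\kappa_\tau(\mathbf w^\star)\le\kappa$, and the Gibbs formula gives $R(\mathbf w^\star,\mathbf q^\star)-\tau=\kappa\,\mathrm{KL}(\mathbf q^\star)>0$. Testing Definition 2.1 at $\mathbf q^\star$ shows that every $\mathbf w$ satisfies
$$\kappa_\tau(\mathbf w)\ge\kappa\Big(1+\frac{R(\mathbf w,\mathbf q^\star)-R(\mathbf w^\star,\mathbf q^\star)}{R(\mathbf w^\star,\mathbf q^\star)-\tau}\Big).\tag{9}$$

### D.2 The instance

The hypotheses give $D,n\ge1$. The classes are pairs $j=(b,x)$, with block $b\in\{1,\dots,n\}$ and string $x\in\{1,\dots,2k\}^D$. Set
$$\beta:=\frac k{k+56},\qquad\mu_b:=\frac{\beta^b}{\sum_{i=1}^n\beta^i},\qquad\pi_{(b,x)}:=\mu_b(2k)^{-D}.$$
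Since $\beta/(1-\beta)=k/56$ and $\beta^n\ge\varepsilon$,
$$\sum_{b'>b}\mu_{b'}\le\frac k{56}\,\mu_b,\qquad\mu_b\ge\mu_n\ge\frac{56\varepsilon}k.\tag{10}$$

Draw $\sigma_1,\dots,\sigma_{nD}$ independently and uniformly from $\{1,\dots,2k\}$. Split them into $n$ consecutive strings $\sigma^1,\dots,\sigma^n$ of length $D$. For $j=(b,x)$, let $d(j)$ be the length of the longest common prefix of $x$ and $\sigma^b$. Call the unique class of a block with $d(j)=D$ its *hidden class*.

The models have types $m=1,\dots,Z$, where $Z:=nD+1$. Write $m=(b-1)D+s$ with $1\le s\le D$, so that the last type has $b=n+1$. On a class $j$ of block $b'$, type $m$ has the following value.

| Case | $u_{mj}$ |
|---|---|
| $b'>b$ | $1/2$ |
| $b'=b$ and $d(j)\ge s$ | $1$ |
| $b'=b$ and $d(j)=s-1$ | $1/2$ |
| $b'=b$ and $d(j)<s-1$ | $1/2+1/k$ |
| $b'<b$ and $d(j)<D$ | $1/2+1/k$ |
| $b'<b$ and $d(j)=D$ | $1/2+2/k$ |

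For $m\le nD$, type $m$ is determined by $\sigma_1,\dots,\sigma_m$.

Fix an integer $\Lambda\ge1+2/\delta$, and include $c_m:=\Lambda^{Z-m}$ identical models of type $m$. The copies are needed only for calls with $\rho>0$. By (8), the partial derivative of $R(\mathbf w,\mathbf q)$ in the weight of any model of type $m$ is
$$g_m(\mathbf w,\mathbf q)=4\sum_jq_j\,u_j(\mathbf w)\,u_{mj}\in[1,4].$$

Let $\mathbf w^\star$ put all its weight on the single model of type $Z$, and define
$$\tau:=\kappa\log\sum_j\pi_je^{r_j(\mathbf w^\star)/\kappa}.$$
This number does not depend on $\sigma$, and $G(1/\kappa;\mathbf w^\star)=1$.

### D.3 An accurate ensemble must use the last model

**Lemma D.1.** We have $\kappa^\star=\kappa$. If $\mathbf w$ has no weight on type $Z$, then $\kappa_\tau(\mathbf w)>(1+\varepsilon)\kappa$.

*Proof.* Under $\mathbf w^\star$, the risk of a hidden class exceeds that of any non-hidden class by
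$$\Gamma:=2\Big(\frac12+\frac2k\Big)^2-2\Big(\frac12+\frac1k\Big)^2=\frac2k\Big(1+\frac3k\Big)\in\Big[\frac2k,\frac{11}{4k}\Big].$$
All blocks have the same risk profile, so $\mathbf q^\star=\mathbf q(1/\kappa,\mathbf w^\star)$ gives block $b$ mass $\mu_b$. The choice of $D$ gives $e^{\Gamma/\kappa}\ge(2k)^D$. Hence each hidden class carries at least half of the $\mathbf q^\star$-mass of its block.

Fix $m=(b-1)D+s<Z$. At $(\mathbf w^\star,\mathbf q^\star)$,
$$\tfrac14(g_m-g_Z)=\sum_jq_j^\star\,u_{Zj}(u_{mj}-u_{Zj}).$$
We bound the sum block by block, using $k\ge8$.

- Blocks before $b$ contribute zero.
- In block $b$, the product $u_{Zj}(u_{mj}-u_{Zj})$ is at least $3/16$ on the hidden class and at least $-5/64$ elsewhere. The block contributes at least $\mu_b(3/32-5/128)=7\mu_b/128$.
- In later blocks the product is at least $-3/(2k)$. By (10), they contribute at least $-3\mu_b/112$ in total.

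Therefore $g_m-g_Z\ge25\mu_b/224\ge\mu_n/9$. Let $\omega$ be the weight that $\mathbf w$ puts on type $Z$. Convexity gives
$$R(\mathbf w,\mathbf q^\star)-R(\mathbf w^\star,\mathbf q^\star)\ge(1-\omega)\mu_n/9.$$
Since $\tau\ge\min_jr_j(\mathbf w^\star)$, we also have $R(\mathbf w^\star,\mathbf q^\star)-\tau\le\Gamma$. By (9) and (10),
$$\kappa_\tau(\mathbf w)\ge\kappa\Big(1+\frac{224}{99}(1-\omega)\,\varepsilon\Big).$$
Together with $\kappa_\tau(\mathbf w^\star)\le\kappa$, this proves both claims. ∎

### D.4 A solver that withholds later models

For a query $\mathbf q$, let $Q_{b,s}$ be the mass of the classes in block $b$ with $d(j)\ge s$. We say that $\mathbf q$ *stops at* $m=(b-1)D+s<Z$ if
$$Q_{b,s}\le\frac{Q_{b,s-1}}{k+1}.$$
This event depends only on $\mathbf q$ and $\sigma_1,\dots,\sigma_m$.

**Lemma D.2.** If $\mathbf q$ stops at $m$, then $g_{m'}(\mathbf w,\mathbf q)\ge g_m(\mathbf w,\mathbf q)$ for all $m'>m$ and all $\mathbf w\in\Delta_M$.

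*Proof.* The difference $u_{m'j}-u_{mj}$ is zero on blocks before $b$ and nonnegative on blocks after $b$. In block $b$, it is zero if $d(j)<s-1$, equals $1/k$ if $d(j)=s-1$, and is at least $-1/2$ if $d(j)\ge s$. Since $1/2\le u_j(\mathbf w)\le1$,
$$\tfrac14(g_{m'}-g_m)\ge\frac{Q_{b,s-1}-Q_{b,s}}{2k}-\frac{Q_{b,s}}2\ge0.\qquad∎$$

The solver keeps a counter $F$, initially $0$. On each call it advances $F$ to the least $m>F$ at which $\mathbf q$ stops, or to $Z$ if there is none. It returns the least-norm minimizer $\mathbf v$ of $J$ among weights supported on types at most $F$.

**Lemma D.3.** This solver is $\delta$-accurate.

*Proof.* There is nothing to prove if $F=Z$. Otherwise, evaluate all $g_m$ at $(\mathbf v,\mathbf q)$. The optimality conditions give a number $\nu$ with $\partial_iJ(\mathbf v)\ge\nu$ for every model $i$ of type at most $F$, with equality when $v_i>0$.

Call a model *late* if its type exceeds $F$. A late model has not been seen, so $v_i=z_i=0$. By Lemma D.2, it satisfies $\partial_iJ(\mathbf v)\ge g_F$.

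If $\rho=0$, then $g_F\ge\nu$. The optimality conditions therefore hold on all of $\Delta_M$, and $\mathbf v$ is an exact minimizer.

Now let $\rho>0$. Some model of type at most $F$ has $v_i\le z_i$, so $\nu\le4$. Some model of type $F$ has $v_i\le1/c_F$, so $\nu\le g_F+\rho/c_F$. Thus
$$\xi:=\max\{\nu-g_F,0\}\le\min\{4,\rho/c_F\}.$$
There are at most $c_F/(\Lambda-1)$ late models. For any $\mathbf v'\in\Delta_M$, strong convexity and $\sum_i(v_i'-v_i)=0$ give
$$\begin{aligned}J(\mathbf v')-J(\mathbf v)&\ge\sum_i(\partial_iJ(\mathbf v)-\nu)(v_i'-v_i)+\frac\rho2\|\mathbf v'-\mathbf v\|_2^2\\&\ge\sum_{i\text{ late}}\Big(-\xi v_i'+\frac\rho2(v_i')^2\Big)\\&\ge-\frac{c_F}{\Lambda-1}\cdot\frac{\xi^2}{2\rho}\ \ge\ -\frac2{\Lambda-1}\ \ge\ -\delta.\qquad∎\end{aligned}$$

### D.5 Counting the calls

Fix the random seed of the method. After each call, reveal to it the value of $F$ and all symbols $\sigma_m$ with $m\le F$. These determine the answer and every model seen so far.

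The solver reads the symbols in order, and its decision to stop at $m$ uses no later symbol. By induction on the calls, the unrevealed symbols remain independent and uniform given the history. The next query is a function of that history.

Suppose the solver reaches $m=(b-1)D+s<Z$ during a call. The mass $Q_{b,s-1}$ is divided among $2k$ possible next symbols. At most $k$ of them receive more than $Q_{b,s-1}/(k+1)$. Given all preceding symbols, the query therefore stops at $m$ with probability at least $1/2$. Each call increases $F$ by at most $\sum_{i\ge0}2^{-i}=2$ in conditional expectation.

After at most $nD/4$ calls, Markov's inequality gives
$$\Pr(F=Z)\le\frac{nD/2}{nD+1}<\frac12.$$
If $F<Z$, the last model has not been seen. By Lemma D.1, the output then has fragility greater than $(1+\varepsilon)\kappa^\star$. Averaging over the seed proves Theorem 4.2. ∎

## Appendix E: Proof of Proposition 4.4

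Use (8) with $\mathbf q_{\rm ref}=(1/2,1/2)$ and weights $\mathbf w=(x,1-x)$. Choose the two models so that
$$u_1(\mathbf w)=\tfrac12+\varepsilon x,\qquad u_2(\mathbf w)=0.$$
Set $\tau:=\log((e^{1/2}+1)/2)\in(0.28,0.29)$. For every $x\in[0,1]$,
$$R(\mathbf w,\mathbf q_{\rm ref})\le0.525^2<\tau<r_1(\mathbf w),$$
so $\mathcal W_\tau=\Delta_2$.

At $\mathbf w^\star=(0,1)$ we have $G(1;\mathbf w^\star)=1$, $q_1^\star>1/2$ and $R(\mathbf w^\star,\mathbf q^\star)-\tau<1/4$. Also $R(\mathbf w,\mathbf q^\star)-R(\mathbf w^\star,\mathbf q^\star)\ge\varepsilon x$. By (9), $\kappa_\tau(\mathbf w)\ge1+4\varepsilon x$. Thus $\kappa^\star=1$, and accuracy $\varepsilon$ requires $x\le1/4$.

For whichever tilt $\mathbf q$ it uses, the RSE update minimizes
$$2q_1(\tfrac12+\varepsilon x)^2+\rho(x-x_t)^2$$
over $[0,1]$. The derivative of the first term is at most $4\varepsilon$. The optimality condition therefore gives $x_t-x_{t+1}\le2\varepsilon/\rho$. Starting from $x_0=1/2$, at least $\rho/(8\varepsilon)$ steps are needed. ∎
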